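# Spectral Methods for Deep and Correlated Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a spectral algorithm for topic models in which each document has its own Dirichlet parameter, drawn from an unknown law with a fixed, unknown total. Suppose that the support of this law is an error-correcting code, in the sense that a polynomial of bounded degree can undo a few unit shifts of the coordinates. We prove that any linearly independent topics are then recovered in polynomial time, at the parametric rate, from documents of constant length. No anchor words or nearly pure documents are needed. The condition holds when the parameter passes through a narrower layer, when its coordinates take boundedly many values modulo no integer coincidences and are arbitrarily dependent, and for smoothed mixtures of polynomially many Dirichlet distributions. By iterating the algorithm we learn every layer of a deep Dirichlet network of any fixed depth. Twelve words per document suffice when the layers shrink by a factor of about four and satisfy a rank condition. Conversely, if the support satisfies no polynomial equation of degree at most $L$, then $L$ words per document do not identify the topics.

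## 1 Introduction

A topic model explains the words of a document by a hidden vector of topic proportions. In Latent Dirichlet Allocation (LDA) [7] this vector has a Dirichlet distribution, and linearly independent topics can be recovered from three words per document [1]. The Dirichlet prior, however, cannot express that two topics tend to appear together.

Arabshahi and Anandkumar [4] sought the same guarantee for arbitrarily correlated topics. They extended the moment method to Normalized Infinitely Divisible (NID) priors, and they pointed out that no general procedure was known for finding the right combination of moments. Both problems remain after their work. Their combination depends on the Lévy measure of the prior. Moreover, under the homogeneity assumption of their theorem, no two topics are positively correlated (Proposition 1).

In applications, correlations are often obtained by making the Dirichlet or Gamma parameters random. The parameters may be produced by further layers of topics, as in gamma belief networks [17] and their Dirichlet counterpart [11]. They may be switched on and off, as in focused topic models [16], or depend on a hidden class of the document.

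The available guarantees for such general priors require other structure. The algorithm of [5] needs anchor words, and that of [6] needs catchwords and dominant topics. The method of [2] handles several hidden layers, but requires sparse weights whose support is an expander. Volume methods [10, 14] allow dense topics. They need long documents, and they rely on nonconvex optimization or facet enumeration.

We show that a large nonparametric class of these models is learnable from short documents. The topics need only be linearly independent. The assumption on the prior is an algebraic property of the *support* of the random parameter, and the probabilities on that support are arbitrary apart from mild nondegeneracy. We obtain polynomial time algorithms, using a constant number of words per document, for three families.

1. **Deep Dirichlet networks of fixed depth.** We recover the weight matrices, widths and concentrations. The weights may be dense. For smoothed weights, a layer of width $k$ may lie below one of width $k-k^{\eta}$, for any fixed $\eta>0$.
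2. **Topic selection models.** Each parameter takes boundedly many values, and the joint law of the selections is unrestricted.
3. **Smoothed mixtures of $k^{O(1)}$ Dirichlet priors** over $k$ shared topics. These approximate every possible mean and covariance of the topic proportions.

To our knowledge, no such guarantee was previously available for any of these families with general full-rank topics.

The algorithm solves one linear system in the moments and diagonalizes one matrix. The system has the same form for every prior. Deriving linear equations in moments by integration by parts is the idea behind Stein's identities, and Lasserre and Putinar [13] use it to recover a semialgebraic support. They work with densities that are exponentials of polynomials, and their moment order grows with the degree of the boundary, which here is $k$. Our priors have no such form. The new ingredient is an unknown polynomial in the system that stands in for the hidden parameter of the document.

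The analysis uses the classical contiguity relations for Dirichlet averages [9]. Unit shifts of the parameter are also known to obstruct the identifiability of Dirichlet mixtures [15]. For LDA itself, an unknown concentration is identified from moments in [12].

Section 2 defines the models. Section 3 describes their correlations and introduces decodable supports. Section 4 gives the algorithm, its guarantees and a converse. Section 5 concludes, and the Appendix contains the proofs.

## 2 Topic Models with Random Dirichlet Parameters

There are $d$ words and $k\ge2$ topics. The topic-word matrix $A\in\mathbb R^{d\times k}$ is column-stochastic. For a vector $\xi\in\mathbb R^k$ we write $\xi_0=\sum_i\xi_i$. Each document is generated independently as follows.

1. Draw $\alpha\in[0,\infty)^k$ from a law under which $\alpha_0=c$ almost surely.
2. Draw independent $z_i\sim\mathrm{Gamma}(\alpha_i,1)$ and set $h=z/z_0$, so that $h\mid\alpha\sim\mathrm{Dir}(\alpha)$.
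3. Draw the words independently from the distribution $x=Ah$.

The law of $\alpha$, its support $X$, the concentration $c>0$ and the number $k$ are all unknown. In the language of [4], $z_i$ has Laplace exponent $\alpha_i\Psi(u)$ with $\Psi(u)=\ln(1+u)$, and we let the multipliers $\alpha_i$ be random and dependent. The joint law of the first $n$ words is the tensor $\mathbb E[x^{\otimes n}]$.

A **deep Dirichlet network** of depth $T$ has column-stochastic matrices $W_t\in\mathbb R^{k_{t-1}\times k_t}$ for $1\le t\le T+1$, where $k_0=d$ and $W_1=A$. The top vector $h^{(T+1)}$ has an arbitrary law on its simplex, and

$$h^{(t)}\sim\mathrm{Dir}(\alpha^{(t)}),\qquad \alpha^{(t)}=c_tW_{t+1}h^{(t+1)},\qquad t=T,\dots,1. \tag{1}$$

The words are drawn from $W_1h^{(1)}$. Layer $t$ is an instance of the model above, with topic matrix $W_t$ and parameter $\alpha^{(t)}$. The case $k_{T+1}=1$ gives an ordinary Dirichlet prior at the top.

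## 3 Properties of the Priors

### 3.1 Correlations

**Proposition 1.** *Let $z_i>0$ be independent with Laplace exponents $\alpha_i\Psi$, for fixed numbers $\alpha_i$, and let $h=z/z_0$. Then $\mathrm{Cov}(h_i,h_j)\le0$ for all $i\ne j$.*

*Proof.* Use $z_0^{-n}=\int_0^\infty u^{n-1}e^{-uz_0}du$ for $n=1,2$. This gives $\mathbb Eh_i=\alpha_i/\alpha_0$ and $\mathbb E[h_ih_j]=\alpha_i\alpha_jI_1+\mathbb 1\{i=j\}\alpha_iI_2$, where

$$I_1=\int_0^\infty u\,\Psi'^2e^{-\alpha_0\Psi}du,\qquad I_2=-\int_0^\infty u\,\Psi''e^{-\alpha_0\Psi}du\ge0.$$

The second moments sum to one, so $I_1\le\alpha_0^{-2}$. ∎

For the model of Section 2, put $m=\mathbb E\alpha/c$. Then

$$\mathbb E[hh^\top]=\frac{\mathbb E[\alpha\alpha^\top]+c\,\mathrm{diag}(m)}{c(c+1)},\qquad 
\mathrm{Cov}(h)=\frac{\mathrm{diag}(m)-mm^\top}{c+1}+\frac{\mathrm{Cov}(\alpha)}{c(c+1)}. \tag{2}$$

The last term permits correlations of either sign.

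### 3.2 Decodable Supports

Define the sets of integer shifts

$$\Omega_n=\{\beta-\gamma:\ \beta,\gamma\in\mathbb Z_{\ge0}^k,\ |\beta|=2n,\ |\gamma|=n\}.$$

Thus $\Omega_1$ consists of the vectors $e_j+e_l-e_i$, where the indices may coincide, and $|\Omega_n|\le k^{3n}$.

**Definition.** A set $X\subset\mathbb R^k$ is *$(\ell,q)$-decodable with bound $\Lambda$* if the following hold for every $i\ne j$.

- **(D1)** There is a polynomial $\chi_{ij}$ of degree at most $\ell-1$ such that $\chi_{ij}(\alpha+\omega)=\mathbb 1\{\omega=2e_j-e_i\}$ for all $\alpha\in X$ and $\omega\in\Omega_1$.
- **(D2)** There are a vector $v$ with $v_i-v_j=1$ and a polynomial $Q$ of degree at most $q$ such that $Q(\alpha+\omega)=v^\top\alpha$ for all $\alpha\in X$ and $\omega\in\Omega_\ell$.

The entries of $v$ and the coefficients of $\chi_{ij}$ and $Q$ must be at most $\Lambda$ in absolute value.

Condition (D1) says that one particular shift can be recognized. Condition (D2) says that some linear information about $\alpha$ survives a shift. These polynomials appear only in the analysis, and the algorithm does not know them.

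**Proposition 2.** *Let $2\le k\le\Lambda$. In each case below, $X$ is $(\ell,q)$-decodable with bound $\Lambda^{O(1)}$. The degrees and the exponent depend only on the constant $s$, $\eta$ or $\kappa$ of that case. In (c) and (d) the conclusion holds with probability at least $1-1/\Lambda$.*

*(a) **Topic selection.** Each $\alpha_i$ takes values in a set $\mathcal A_i\subset[0,\Lambda]$ of size at most $s$. The difference of any two distinct elements of $\mathcal A_i$ is at distance at least $1/\Lambda$ from the integers.*

*(b) **Bottleneck.** $X\subset\xi^*+\mathrm{col}(W)$, where $W\in\mathbb R^{k\times r}$ and $\|\xi^*\|,\|W\|\le\Lambda$. After any two rows of $W$ are deleted, there remain four disjoint sets of rows, each of rank $r$ with least singular value at least $1/\Lambda$. Here $(\ell,q)=(11,0)$. A single point is included as the case $r=0$.*

*(c) **Smoothed bottleneck.** $X\subset\mathrm{col}(W)$, where $W\in\mathbb R^{k\times r}$ and $2\le r\le k-k^\eta$. The entries of $W$ are independent, and each is uniform on an arbitrary subinterval of $[0,1]$ of length $1/\Lambda$.*

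*(d) **Smoothed mixture.** $X$ consists of $J\le k^\kappa$ independent points with coordinate sum $c\le\Lambda$. The first $k-1$ coordinates of each point are independent, and each is uniform on an arbitrary subinterval of $[0,\Lambda]$ of length $1/\Lambda$.*

An example of (a) is $\alpha=0.1\cdot\mathbf 1+2.5\cdot\mathbf 1_S$, where $S$ has any law on the subsets of a given size. The condition in (b) resembles the row deletion condition of factor analysis [3]. Its rank requirement holds for generic $W$ when $k\ge4r+2$.

Case (d) approximates every correlation structure. By Carathéodory's theorem, any prior on the simplex shares its first two moments with a law on at most $k^2$ points. Move these points a fraction $\varepsilon$ of the way to the center, multiply them by $c=1/\varepsilon$, and perturb them slightly. By (2), the resulting prior matches those moments to within $O(\varepsilon)$, with $\Lambda$ polynomial in $k/\varepsilon$.

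## 4 Learning the Topics through Spectral Methods

### 4.1 Moment Equations and Consistency

**Assumption 1.** The support $X$ is $(\ell,q)$-decodable with bound $\Lambda$.

**Assumption 2.** The numbers $d$, $c$, $1/c$ and $1/\sigma_k(A)$ are at most $\Lambda$. Moreover, $\mathbb E\alpha_i\ge1/\Lambda$ for every $i$, and $\mathbb E[\alpha_i\alpha_j]\ge1/\Lambda$ for some $i\ne j$.

The last condition is used only to identify $c$. We put

$$L=\ell+\max(q,1),$$

and write $\mathrm{poly}$ for a quantity bounded by $\Lambda^K$, where $K$ depends only on $\ell$ and $q$.

Let $y$ be a random vector on the hyperplane $\{y_0=1\}\subset\mathbb R^k$. Let $\mathcal P_n$ be the polynomials of degree at most $n$ on this hyperplane. Coefficients and derivatives $\partial^\gamma$ refer to the coordinates $y_1,\dots,y_{k-1}$. A matrix $B\in\mathbb R^{k\times k}$ defines a derivative along the hyperplane,

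$$V_Bg=\big(By-(\mathbf 1^\top By)\,y\big)^\top\nabla g .$$

The **moment equations** of $y$ have unknowns $B\in\mathbb R^{k\times k}$, $b\in\mathbb R^k$ and $f\in\mathcal P_q$:

$$\mathbb E\big[V_Bg-(b^\top y+f)\,g\big]=0\quad\text{for all monomials } g\in\mathcal P_\ell, \tag{3}$$

$$\mathbb E\big[g\,\partial^\gamma f\big]=0\quad\text{for all } 1\le|\gamma|\le\ell \text{ and all monomials } g\in\mathcal P_{\ell+|\gamma|}. \tag{4}$$

This is a homogeneous linear system of polynomial size. Its coefficients involve only moments of order at most $L$. The *residual* of a triple $(B,b,f)$ is the Euclidean norm of the vector of left-hand sides.

**Theorem 1 (Solutions of the moment equations).** *Under Assumptions 1 and 2, the moment equations of $h$ have the following properties for every $i\ne j$.*

*(i) There is an exact solution of norm at most $\mathrm{poly}$ with $B_{ii}-B_{jj}=1$.*

*(ii) Every triple with residual $\rho$ satisfies*

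$$|B_{ij}|\le\mathrm{poly}\cdot\rho,\qquad \big|b_i-b_j-c(B_{ii}-B_{jj})\big|\cdot\big|\mathbb E[\alpha_i\alpha_j]\big|\le\mathrm{poly}\cdot\rho .$$

**Remark 1: the topics are eigenvectors.** Suppose $y=Ch$, where $C$ is invertible and $\mathbf 1^\top C=\mathbf 1^\top$. The substitution

$$(B,b,f)\mapsto(CBC^{-1},\,C^{-\top}b,\,f\circ C^{-1}) \tag{5}$$

carries the equations of $h$ to those of $y$, up to an invertible recombination of the equations. Hence the columns of $C$ are eigenvectors of the matrix in every solution for $y$. For a generic solution the eigenvalues are distinct. This leads to the following procedure.

> **Algorithm 1: Parameter Learning**
>
> **Input:** $\ell,q,\Lambda$, and estimates of $\mathbb E[x^{\otimes n}]$ for $n\le L$, with entrywise error at most $\delta$.
>
> 1. Let the columns of $U$ be the orthonormal eigenvectors of the estimated covariance of $x$ whose eigenvalues exceed a threshold $1/\mathrm{poly}$. Let $k-1$ be their number. Set $y=(U^\top x,\ 1-\mathbf 1^\top U^\top x)$.
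> 2. Form the estimate $\hat S$ of the matrix $S$ of the moment equations of $y$. Let $\delta_0=\mathrm{poly}\cdot\delta$ be an upper bound on $\|\hat S-S\|$.
> 3. Draw $(B,b,f)$ from the Gaussian law $N\big(0,(I+\hat S^\top\hat S/\delta_0^2)^{-1}\big)$.
> 4. Compute the eigenvalues $\lambda_i$ of $B$. Let the columns of $\hat C$ be its eigenvectors, scaled to have sum one.
> 5. Return $\hat A=\hat{\mathbb E}[xy^\top]\,\hat{\mathbb E}[yy^\top]^{-1}\hat C$.
> 6. Estimate the moments of $h$ by those of $\hat C^{-1}y$. For the pair $i\neq j$ maximizing $\hat{\mathbb E}[h_ih_j]$, return $\hat c=b^\top\hat C(e_i-e_j)/(\lambda_i-\lambda_j)$. Compute the moments of $\alpha$ from (6) below.

**Theorem 2 (Guaranteed learning).** *Under Assumptions 1 and 2 there is $K=K(\ell,q)$ such that the following holds whenever $\delta\le\Lambda^{-K}$. Algorithm 1 runs in polynomial time. With probability at least $1-1/\Lambda$ it finds $k$ and returns $A$, $c$ and all moments of $\alpha$ of order at most $L$, with error at most $\Lambda^K\delta$, up to a permutation of the topics.*

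*In particular, $\mathrm{poly}\cdot\varepsilon^{-2}$ documents of length $L$ suffice to recover every topic to $\ell_1$ error $\varepsilon$, with probability at least $1-2/\Lambda$.*

With parts (a) and (d) of Proposition 2, this covers topic selection models and smoothed mixtures. The output contains moments of the same order as the input, so the algorithm can also be applied to its own output.

**Corollary 1 (Learning deep networks).** *Consider the network (1), with $\Lambda\ge30T$, under either of the following conditions.*

*(i) Every layer satisfies Assumption 2, and each of $W_2,\dots,W_{T+1}$ has one column or satisfies the row condition of Proposition 2(b). In this case let $L=12$.*

*(ii) Each $W_t$ is obtained by normalizing the columns of a matrix with entries distributed as in Proposition 2(c). Also $k_1\le d\le\Lambda$, $c_t\in[1/\Lambda,\Lambda]$, and $k_{t+1}\le k_t-k_t^\eta$ for $1\le t\le T$. In this case let $L$ be a sufficiently large constant depending only on $\eta$.*

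*Then $\Lambda^{O(T)}\varepsilon^{-2}$ documents of length $L$, and time polynomial in this number, suffice to recover the widths $k_1,\dots,k_T$ exactly, and $W_1,\dots,W_T$, $c_1,\dots,c_T$ and $\mathbb E\alpha^{(T)}$ to error $\varepsilon$. This holds with probability at least $0.9$, up to permutations within each layer. If $k_{T+1}=1$, these are all the parameters of the model.*

The document length does not depend on the depth or the widths.

**Remark 2: Poisson counts and gamma belief networks.** The total $\alpha_0$ may vary between documents if the word counts are Poisson with mean $\lambda Az$, where the scale $\lambda$ is known. The factorial moments of the counts then estimate the moments of $Az$. Choose $c\ge\mathbb E\alpha_0+1$, and add a dummy topic, on a dummy word, with parameter $c-\alpha_0$. Appendix D shows that Theorem 2 applies to the enlarged model. This covers focused topic models [16] with finitely many topics, under condition (a). It also covers gamma belief networks [17] of fixed depth with fixed known scales, under condition (b).

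Some algebraic restriction on the support is necessary, and the non-integrality condition in (a) cannot be dropped.

**Theorem 3 (Limits of learning).**

*(i) Suppose that no nonzero polynomial of degree at most $L$ on $\{\xi_0=c\}$ vanishes on $X$. Then for every column-stochastic $\Gamma$ close enough to the identity, the topics $A\Gamma$ and some law on $X$ generate exactly the same distribution of $L$-word documents.*

*(ii) For $k=2$, $c=s+1$ and $\alpha_i\in\{1,\dots,s\}$, recovering the topics to error $\varepsilon$ requires $\Omega(\varepsilon^{-s})$ documents in the worst case, whatever their length.*

**Overview of the proof of Theorem 1.** Write $(\xi)_\beta=\prod_i\xi_i(\xi_i+1)\cdots(\xi_i+\beta_i-1)$ for the rising factorial. For every real vector $\xi$ with $\xi_0>0$, define a linear functional on polynomials by

$$\langle h^\beta\rangle_\xi=\frac{(\xi)_\beta}{(\xi_0)_{|\beta|}},\qquad\text{so that}\qquad \mathbb E\,g(h)=\mathbb E\langle g\rangle_\alpha . \tag{6}$$

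For $\xi\ge0$ this is expectation under $\mathrm{Dir}(\xi)$. We allow negative entries because shifts can produce them. Let $D_{ij}$ be the operator $g\mapsto ch_jg-V_{e_ie_j^\top}g$.

**Lemma 1 (Shift rules).** *The functional (6) is well defined on polynomials on the hyperplane $\{h_0=1\}$, and*

$$\langle h_jg\rangle_\xi=\frac{\xi_j}{\xi_0}\langle g\rangle_{\xi+e_j}, \tag{7}$$

$$\langle\partial_ig\rangle_\xi=(\xi_0-1)\big(\langle g\rangle_{\xi-e_k}-\langle g\rangle_{\xi-e_i}\big)\qquad(i<k,\ \xi_0>1), \tag{8}$$

$$\langle D_{ij}g\rangle_\xi=\xi_j\langle g\rangle_{\xi+e_j-e_i}\qquad(\xi_0=c). \tag{9}$$

*For each $c'>0$, the map $g\mapsto(\xi\mapsto\langle g\rangle_\xi)$ is a bijection from $\mathcal P_n$ onto the polynomials of degree at most $n$ on $\{\xi_0=c'\}$. If $n\le L$ and $c',1/c'\le\mathrm{poly}$, this map and its inverse have norm at most $\mathrm{poly}$.*

By (9), a diagonal matrix $\mathrm{diag}(v)$ leaves $\alpha$ in place and produces a factor $v^\top\alpha$. This factor is not observed. However, (D2) provides a polynomial $f$ that behaves like the constant $-v^\top\alpha$ in every test, conditionally on $\alpha$. An off-diagonal entry of $B$ instead moves $\alpha$ off its support. Condition (D1) provides a test that detects this move, and the equations (4) prevent $f$ from cancelling it.

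## 5 Conclusion

A single linear system in the word moments recovers the topics under every prior with a decodable parameter support. It needs neither the prior nor its concentration, and repeated use recovers a deep network layer by layer. The polynomial exponents are large, and we make no claim about practical performance. Two questions remain open: whether the method extends to Lévy measures other than the Gamma, and how far decodability can be weakened toward the necessary condition of Theorem 3.

## Appendix

The arguments in Appendices A and B use the law of $h$ only through (6). They remain valid if $\alpha$ has negative entries, with (6) taken as the definition of the moments of $h$, provided $\mathbb E\|\alpha\|^L\le\Lambda^L$.

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $\sum_j(\xi)_{\beta+e_j}=(\xi_0+|\beta|)(\xi)_\beta$. Hence multiplication by $h_0$ does not change (6), and the functional is well defined.

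It suffices to check the rules for $g=h^\beta$. Put $n=|\beta|$. Rule (7) follows from $(\xi)_{\beta+e_j}=\xi_j(\xi+e_j)_\beta$. For (8) we may take $\beta_k=0$. The rule then follows from

$$(\xi)_\beta-(\xi-e_i)_\beta=\beta_i(\xi)_{\beta-e_i} \tag{10}$$

and $(\xi_0-1)_n=(\xi_0-1)(\xi_0)_{n-1}$. For (9), note that $D_{ij}h^\beta=(c+n)h^{\beta+e_j}-\beta_ih^{\beta-e_i+e_j}$. Therefore

$$(c)_n\langle D_{ij}h^\beta\rangle_\xi=\xi_j\big[(\xi+e_j)_\beta-\beta_i(\xi+e_j)_{\beta-e_i}\big]=\xi_j(\xi+e_j-e_i)_\beta,$$

where the last step is (10) at $\xi+e_j$.

In the first $k-1$ coordinates, the map $h^\beta\mapsto(\xi)_\beta/(c')_{|\beta|}$ is triangular with nonzero diagonal. Its entries, and those of its inverse, are products of Stirling numbers and factors $(c')_{|\beta|}^{\pm1}$. This gives the norm bounds. ∎

**Proof of Theorem 1(i).** Take $v$ and $Q$ from (D2). By Lemma 1 there is $f\in\mathcal P_q$, of norm at most $\mathrm{poly}$, with $\langle f\rangle_\xi=-Q(\xi)$ whenever $\xi_0=c+\ell$. Every $\omega\in\Omega_\ell$ has coordinate sum $\ell$, so

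$$\langle f+v^\top\alpha\rangle_{\alpha+\omega}=0\qquad(\alpha\in X,\ \omega\in\Omega_\ell). \tag{11}$$

Fix $\alpha\in X$, a multi-index $\gamma$ with $n=|\gamma|\in\{0,\dots,\ell\}$, and $g\in\mathcal P_{\ell+n}$. Using $h_0=1$, write $g$ as a homogeneous polynomial of degree $\ell+n$ in $h_1,\dots,h_k$. Let $F$ be any polynomial. Apply (7) $\ell+n$ times, and then (8) $n$ times. This expresses $\langle g\,\partial^\gamma F\rangle_\alpha$ as a linear combination of values $\langle F\rangle_{\alpha+\beta-\beta'}$, with $|\beta|=\ell+n$ and $|\beta'|=n$.

Each such shift lies in $\Omega_\ell$, as one sees by adding $(\ell-n)e_1$ to both $\beta$ and $\beta'$. Taking $F=f+v^\top\alpha$ and using (11), we obtain

$$\langle g\,\partial^\gamma f\rangle_\alpha=0\quad(n\ge1),\qquad \langle gf\rangle_\alpha=-(v^\top\alpha)\langle g\rangle_\alpha\quad(n=0).$$

The first identity gives (4). Now set $B=\mathrm{diag}(v)$ and $b=cv$. Then $V_B=b^\top h-\sum_lv_lD_{ll}$. By (9), for $g\in\mathcal P_\ell$,

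$$\langle V_Bg-(b^\top h)g\rangle_\alpha=-(v^\top\alpha)\langle g\rangle_\alpha=\langle fg\rangle_\alpha .$$

Averaging over $\alpha$ gives (3). ∎

**Proof of Theorem 1(ii).** Call $g\in\mathcal P_\ell$ *null* if it has norm at most $\mathrm{poly}$ and $\langle g\rangle_\alpha=0$ for all $\alpha\in X$.

*Step 1: a null polynomial is nearly orthogonal to $f$.* Let $p(\xi)=\langle g\rangle_\xi$ on $\{\xi_0=c\}$, written as a polynomial of degree at most $\ell$ in $\xi_1,\dots,\xi_{k-1}$. Let $p(D)$ be the operator obtained by substituting $D_{ll}$ for $\xi_l$, in any fixed order. By (9), for every polynomial $F$,

$$\langle p(D)F\rangle_\xi=p(\xi)\langle F\rangle_\xi\qquad(\xi_0=c). \tag{12}$$

Taking $F=1$ and using the injectivity in Lemma 1 gives $p(D)1=g$.

Each $D_{ll}$ is a first order operator. Its coefficient of order zero has degree at most one, and its coefficients of order one have degree at most two. The product rule therefore gives

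$$p(D)f=gf+\sum_{1\le|\gamma|\le\ell}g_\gamma\,\partial^\gamma f,$$

where $g_\gamma\in\mathcal P_{\ell+|\gamma|}$ has norm at most $\mathrm{poly}$. Since $p$ vanishes on $X$, (12) shows that $\mathbb E[p(D)f]=0$. The expectations of the terms in the sum are combinations of the left-hand sides of (4). Hence

$$|\mathbb E[gf]|\le\mathrm{poly}\cdot\rho .$$

*Step 2: elimination of $f$.* Put $b'=cB^\top\mathbf 1-b$. Then $V_B-b^\top h=b'^\top h-\sum_{i',j'}B_{i'j'}D_{i'j'}$. Combining (3), (9) and Step 1, every null $g$ satisfies

$$\Big|\sum_lb'_l\,\mathbb E\langle h_lg\rangle_\alpha-\sum_{i'\ne j'}B_{i'j'}\,\mathbb E\big[\alpha_{j'}\langle g\rangle_{\alpha+e_{j'}-e_{i'}}\big]\Big|\le\mathrm{poly}\cdot\rho. \tag{13}$$

The diagonal entries of $B$ do not appear because $g$ is null.

*Step 3: the off-diagonal entries.* By Lemma 1, choose $g$ with $\langle g\rangle_\xi=\chi_{ij}(\xi)$ on $\{\xi_0=c+1\}$. Since $e_l\in\Omega_1$, (7) and (D1) give $\langle h_lg\rangle_\alpha=0$ for all $l$ and all $\alpha\in X$. Summing over $l$ shows that $g$ is null. For $\xi=\alpha+e_{j'}-e_{i'}$, the same rule gives

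$$\langle g\rangle_\xi=\sum_l\frac{\xi_l}{c}\,\chi_{ij}(\alpha+e_{j'}+e_l-e_{i'})=\frac{\alpha_j+1}{c}\,\mathbb 1\{(i',j')=(i,j)\}.$$

Thus (13) becomes $|B_{ij}|\,\mathbb E[\alpha_j(\alpha_j+1)]/c\le\mathrm{poly}\cdot\rho$. Since $\mathbb E[\alpha_j(\alpha_j+1)]\ge1/\Lambda$, the first bound follows.

*Step 4: the concentration.* Choose $g\in\mathcal P_\ell$ such that, on $\{\xi_0=c+1\}$,

$$\langle g\rangle_\xi=\xi_i\,\chi_{ij}(\xi+e_j-e_i)-\xi_j\,\chi_{ji}(\xi+e_i-e_j).$$

By (7) and (D1), $\langle h_lg\rangle_\alpha$ equals $\alpha_i\alpha_j/c$ for $l=j$, equals $-\alpha_i\alpha_j/c$ for $l=i$, and is zero otherwise. So $g$ is null.

By Step 3, the second sum in (13) has absolute value at most $\mathrm{poly}\cdot\rho$. It follows that $|b'_i-b'_j|\,|\mathbb E[\alpha_i\alpha_j]|\le\mathrm{poly}\cdot\rho$. Step 3 also gives $|b'_l-(cB_{ll}-b_l)|\le\mathrm{poly}\cdot\rho$ for every $l$. This proves the second bound. ∎

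### B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.**

*Reduction to $k$ dimensions.* For $w\perp\mathbf 1$,

$$w^\top(\mathrm{diag}(m)-mm^\top)w=\sum_im_i(w_i-m^\top w)^2\ge\|w\|^2\min_im_i .$$

By (2), $\mathrm{Cov}(x)$ therefore has range $A(\mathbf 1^\perp)$, and its $k-1$ nonzero eigenvalues are at least $1/\mathrm{poly}$. For $\delta\le\Lambda^{-K}$, symmetric matrix perturbation shows that Step 1 finds $k$, and that $\|U^\top Aw\|\ge\|Aw\|/2$ for all $w\perp\mathbf 1$.

Since $\mathbf 1^\top x=1$, we have $y=Rx$ for a matrix $R$ with $\mathbf 1^\top R=\mathbf 1^\top$. So $y=Ch$ exactly, where $C=RA$ and $\mathbf 1^\top C=\mathbf 1^\top$. For any $w$, write $w=w_0e_1+w'$ with $w'\perp\mathbf 1$. Then $w_0=\mathbf 1^\top Cw$ and $\|Cw'\|\ge\|w'\|/(2\Lambda)$. Hence $\|C\|,\|C^{-1}\|\le\mathrm{poly}$.

The moments of $y$ are known to error $\mathrm{poly}\cdot\delta$. The substitution (5) and its inverse change norms and residuals by a factor of at most $\mathrm{poly}$.

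*The random triple has small residual.* Let $\Sigma=(I+\hat S^\top\hat S/\delta_0^2)^{-1}$. Write the triple of Step 3 as $u=\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian. Then $\|u\|\le\|\zeta\|$ and $\|\hat Su\|\le\delta_0\|\zeta\|$, so $\|Su\|\le2\delta_0\|\zeta\|$. With probability at least $1-1/(2\Lambda)$ we have $\|\zeta\|\le\mathrm{poly}$. Put $\tilde B=C^{-1}BC$. By Theorem 1(ii), its off-diagonal entries are then at most $\mathrm{poly}\cdot\delta$ in absolute value.

*Its eigenvalues are separated.* Fix $i\ne j$, and write $\tilde B_{ii}-\tilde B_{jj}=\theta^\top u$. Theorem 1(i) gives $u^*$ with $Su^*=0$, $\theta^\top u^*=1$ and $\|u^*\|\le\mathrm{poly}$. Since $\|\hat Su^*\|\le\delta_0\|u^*\|$, the Cauchy–Schwarz inequality yields

$$1\le(\theta^\top\Sigma\theta)\,(u^{*\top}\Sigma^{-1}u^*)\le2\|u^*\|^2\,\theta^\top\Sigma\theta .$$

So $\tilde B_{ii}-\tilde B_{jj}$ is Gaussian with variance at least $1/\mathrm{poly}$, uniformly in $\delta$. With probability at least $1-1/(2\Lambda)$, all these differences have absolute value at least $1/\mathrm{poly}$.

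*Recovery.* For $K$ large, the Gershgorin discs of $\tilde B$ are disjoint and have radius at most $\mathrm{poly}\cdot\delta$. Each contains one eigenvalue $\lambda_i$, which is real. If $w$ is a corresponding unit eigenvector and $j\ne i$, then

$$|\lambda_i-\tilde B_{jj}|\,|w_j|\le\sum_{l\ne j}|\tilde B_{jl}|\le\mathrm{poly}\cdot\delta .$$

Hence $\|\hat C-C\|\le\mathrm{poly}\cdot\delta$ after a permutation of the columns.

By (2), $\mathbb E[hh^\top]\succeq I/\mathrm{poly}$. The identity $A=\mathbb E[xy^\top]\,\mathbb E[yy^\top]^{-1}C$ then gives the bound for $\hat A$.

For $i\ne j$ we have $\mathbb E[h_ih_j]=\mathbb E[\alpha_i\alpha_j]/(c(c+1))$. The pair chosen in Step 6 therefore satisfies $\mathbb E[\alpha_i\alpha_j]\ge1/(2\Lambda)$. The second inequality of Theorem 1(ii), applied to $\tilde B$ and $C^\top b$, gives $|\hat c-c|\le\mathrm{poly}\cdot\delta$. Finally, $\mathbb E(\alpha)_\beta=(c)_{|\beta|}\mathbb Eh^\beta$ determines the moments of $\alpha$ with error $\mathrm{poly}\cdot\delta$.

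Each entry of $\mathbb E[x^{\otimes n}]$ is the probability of a sequence of $n$ words. By Hoeffding's inequality, $O(L\delta^{-2}\log\Lambda)$ documents give the required estimates with probability at least $1-1/\Lambda$. Every step of the algorithm is linear algebra on matrices of polynomial size. ∎

**Proof of Corollary 1.** The support of $\alpha^{(t)}$ lies in $\mathrm{col}(W_{t+1})$, and it is a single point if $k_{t+1}=1$. Proposition 2(b) or 2(c) therefore gives Assumption 1 for each layer, with $q=0$ and a common $\ell$, after $\Lambda$ is replaced by a fixed power of itself. In case (i), $\ell=11$ and $L=12$.

In case (ii) we also need Assumption 2. Except with probability $1/(2\Lambda)$ per matrix, all entries and the least singular value are at least $1/\mathrm{poly}$. For the entries this follows from their bounded densities. For the singular value, apply the bound on square submatrices in the proof of Proposition 2(c). These bounds imply Assumption 2, whatever the law of $h^{(T+1)}$.

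Apply Theorem 2 to layer 1. It returns $W_1$, $c_1$ and the moments of $\alpha^{(1)}/c_1=W_2h^{(2)}$ up to order $L$. These moments are the input for layer 2, and we continue in the same way. Each layer multiplies the error by at most $\mathrm{poly}$, so an initial error of $\varepsilon\Lambda^{-O(T)}$ suffices. The total failure probability is at most $3T/\Lambda\le0.1$. ∎

### C. Proof of Proposition 2

In this appendix the exponent in $\mathrm{poly}$ may depend on $s$, $\eta$ or $\kappa$.

**(a)** The coordinates of $\omega\in\Omega_n$ lie in $\{-n,\dots,2n\}$. The sums $a+t$, with $a\in\mathcal A_i$ and $t$ in this range, are distinct and $1/\Lambda$-separated. By Lagrange interpolation, every function of $(\alpha_i,\omega_i)$ bounded by $\Lambda$ is a polynomial in $\alpha_i+\omega_i$ of degree less than $s(3n+1)$, with coefficients at most $\mathrm{poly}$.

For (D1), take $n=1$ and multiply the polynomials for $\mathbb 1\{\omega_j=2\}$ and $\mathbb 1\{\omega_i=-1\}$. This allows $\ell=8s-1$. For (D2), take $n=\ell$ and $v=e_i$.

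**(b)** Fix $i\ne j$, and let $G_1,\dots,G_4$ be the four sets of rows that avoid $i$ and $j$. For $l\in\{i,j\}$, row $l$ of $W$ is a combination of the rows in $G_t$, with coefficients at most $\mathrm{poly}$. So there is $v_l^t\in\ker W^\top$ that agrees with $e_l$ outside $G_t$.

Put $\varphi_l^t(\xi)=(v_l^t)^\top(\xi-\xi^*)$. If $\alpha\in X$ and $\omega$ vanishes on $G_t$, then $\varphi_l^t(\alpha+\omega)=\omega_l$. Define

$$\chi_{ij}=-\frac1{72}\prod_{t=1}^3\varphi_j^t\ \prod_{t=2}^4\varphi_i^t\ \prod_{t=1}^2\big((\varphi_j^t)^2-1\big).$$

This polynomial has degree at most 10 and equals one at $\alpha+2e_j-e_i$. Any other $\omega\in\Omega_1$ has at most three nonzero coordinates, and there are three cases.

- If $\omega_i=\omega_j=0$, then $\omega$ vanishes on one of the four sets. A factor of the first or second product is zero.
- If exactly one of $\omega_i,\omega_j$ is zero, then $\omega$ meets at most two sets. One of the three linear factors for the zero coordinate vanishes.
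- If neither is zero, then $\omega_j=\pm1$ and $\omega$ meets at most one set. A factor of the third product is zero.

This proves (D1). For (D2), take $v=v_i^1$ and the constant $Q=v^\top\xi^*$.

**An anti-concentration bound.** Carbery and Wright [8] prove that if $Y$ has a log-concave law and $F$ is a nonzero polynomial of degree at most $n$, then

$$\Pr\big(|F(Y)|\le t\,(\mathbb EF(Y)^2)^{1/2}\big)\le C_0\,n\,t^{1/n}$$

for an absolute constant $C_0$.

Suppose that $n$ is constant and the coefficient vector of $F$ has norm one. Suppose also that $Y$ has at most $k$ independent coordinates, uniform on intervals of length at least $1/\mathrm{poly}$ inside $[-\mathrm{poly},\mathrm{poly}]$. The orthonormal Legendre polynomials of degree at most $n$ for this box have coefficients at most $\mathrm{poly}$, so $\mathbb EF(Y)^2\ge1/\mathrm{poly}$. Consequently,

$$|F(Y)|\ge1/\mathrm{poly} \tag{14}$$

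outside an event of any prescribed inverse polynomial probability. We call such events *rare*. Only polynomially many occur below, so a union bound applies.

**(c)** Fix $i\ne j$ and a set $G$ of $r$ rows containing both. The distance from a row of $W_G$ to the span of the other rows is the absolute value of a variable with density at most $\sqrt k\Lambda$. The sum of the inverse squares of these distances is $\|W_G^{-1}\|_F^2$. Hence $\|W_G^{-1}\|\le\mathrm{poly}$ outside a rare event. The linear map

$$\Phi\xi=\xi_{G^c}-W_{G^c}W_G^{-1}\xi_G\in\mathbb R^{k-r}$$

vanishes on $\mathrm{col}(W)$, and so on $X$.

Choose $n=n(\eta)$ such that $\binom{k-r+n}{n}>k^3$ for all admissible $k$ and $r$. Any $n>3/\eta$ works for large $k$, and increasing $n$ covers the finitely many other cases.

Fix $(\sigma,\tau)\in\{-1,0,1,2\}^2$ other than $(-1,2)$. Consider the shifts $\omega\in\Omega_1$ with $(\omega_i,\omega_j)=(\sigma,\tau)$. There are at most $k^3$ points $\Phi(\omega-\sigma e_i-\tau e_j)$, and they depend only on the columns $\Phi e_l$ with $l\notin\{i,j\}$. Choose a polynomial $F$ of degree at most $n$ and unit coefficient norm that vanishes at these points, as a measurable function of those columns.

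The polynomial $\xi\mapsto F(\Phi(\xi-\sigma e_i-\tau e_j))$ vanishes on $X+\omega$ for all the shifts considered. On $X+2e_j-e_i$ it has the constant value $F(\Phi w)$, where $w=(-1-\sigma)e_i+(2-\tau)e_j\ne0$.

We bound this value from below. Let $\nu=w_G^\top W_G$, a nonzero row vector with entries at most 6 in absolute value. Adding $t\nu$ to a row of $W_{G^c}$ changes the corresponding coordinate of $\Phi\xi$ by $-t\,w^\top\xi$. It thus leaves $\Phi e_l$ unchanged for $l\notin\{i,j\}$, and it moves one coordinate of $\Phi w$ by $-t\|w\|^2$.

Condition on $W_G$ and on each row of $W_{G^c}$ modulo $\nu$. Then $F$ is fixed, and the coordinates of $\Phi w$ are independent and uniform on intervals. These intervals have length at least $1/\mathrm{poly}$ unless some entry of $W$ is within $1/\mathrm{poly}$ of an end of its range, which is rare. By (14), $|F(\Phi w)|\ge1/\mathrm{poly}$ outside a rare event.

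Divide the polynomial by $F(\Phi w)$ and multiply over the 15 pairs $(\sigma,\tau)$. This gives (D1) with $\ell=15n+1$.

Now repeat the lower bound with $w=e_i-e_j$ and $F$ the first coordinate. It shows that entries $i$ and $j$ of the first row of $\Phi$ differ by at least $1/\mathrm{poly}$. A multiple of this row is the vector $v$ in (D2), with $Q=0$.

**(d)** Fix a constant $n$, a point $\alpha\in X$ and a shift $\omega\in\Omega_n$. The set $(X\setminus\{\alpha\})+\Omega_n$ has at most $k^{\kappa+3n}$ points. By counting dimensions, some polynomial $F$ in the first $k-1$ coordinates vanishes on it, with unit coefficient norm and degree bounded in terms of $\kappa$ and $n$. It can be chosen independently of $\alpha$. By (14), $|F(\alpha+\omega)|\ge1/\mathrm{poly}$ outside a rare event.

Squared distances between elements of $\Omega_n$ are integers at most $36n^2$. Therefore

$$\frac{F(\xi)}{F(\alpha+\omega)}\prod_{t=1}^{36n^2}\Big(1-\frac{\|\xi-\alpha-\omega\|^2}{t}\Big)$$

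equals one for the pair $(\alpha,\omega)$ and zero for every other pair in $X\times\Omega_n$. Linear combinations of these polynomials represent any function of $(\alpha,\omega)$. Taking $n=1$ gives (D1) and fixes $\ell$. Taking $n=\ell$ and $v=e_i$ then gives (D2). ∎

### D. The Reduction in Remark 2

Assume that $\lambda$, $1/\lambda$ and the moments of $\alpha$ up to order $2L$ are polynomially bounded, and that $A$ and $\alpha$ satisfy the bounds of Assumption 2. The factorial moments of the counts are $\lambda^n\mathbb E[(Az)^{\otimes n}]$, and for $n\le L$ their estimators have polynomially bounded variance.

Let $\alpha'=(\alpha,\,c-\alpha_0)$ and $A'=\mathrm{diag}(A,1)$. For $\beta$ supported on the first $k$ coordinates, (6) gives

$$\mathbb E\langle h^\beta\rangle_{\alpha'}=\mathbb E[z^\beta]/(c)_{|\beta|}.$$

Hence the moments of the first $d$ coordinates of $A'h$ are known multiples of the moments of $Az$. The last coordinate is one minus their sum. The last entry of $\alpha'$ has mean at least one. It may be negative, which Appendices A and B allow.

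Decodability is preserved, with constant degrees, in cases (a) and (b). In case (a), interpolation recovers the first $k$ coordinates of $\alpha'$ and of the shift, and the last coordinates follow from the known sums. In case (b), the row $-\mathbf 1^\top W$ is appended to $W$, and the original sets of rows still serve. So Theorem 2 recovers $A$ and the moments of $\alpha$.

In a gamma belief network, $\alpha$ is a known multiple of $W_2z^{(2)}$, where $z^{(2)}$ again has conditionally independent Gamma coordinates. The reduction can therefore be repeated at each layer, as in Corollary 1.

### E. Proof of Theorem 3

**(i)** By Lemma 1, the functional $g\mapsto\mathbb E\,g(\Gamma^{-1}h)$ on $\mathcal P_L$ corresponds to a functional on the polynomials $p$ of degree at most $L$ on $\{\xi_0=c\}$. As $\Gamma\to I$, it converges to $p\mapsto\mathbb E\,p(\alpha)$.

By hypothesis, $\mathbb E[p(\alpha)p'(\alpha)]$ is an inner product on these polynomials. The functional therefore equals $p\mapsto\mathbb E[(1+r_\Gamma(\alpha))\,p(\alpha)]$ for a polynomial $r_\Gamma$, and $r_\Gamma\to0$. Since $X$ is compact, $1+r_\Gamma$ is positive on $X$ for $\Gamma$ near $I$. Taking $p=1$ shows that it has mean one.

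Reweight the law of $\alpha$ by $1+r_\Gamma$, and let $h'$ be the resulting proportions. Then $h'$ and $\Gamma^{-1}h$ have the same moments up to order $L$. So do $A\Gamma h'$ and $Ah$.

**(ii)** Take $A=I$ and $\alpha=(s,1)$, so that $h_1$ has density $st^{s-1}$. Conditioning on $h_1\ge\varepsilon$ changes the law of a document by at most $\varepsilon^s$ in total variation.

On this event write $h_1=u+\varepsilon(1-u)$. Then $x=u\,(1,0)+(1-u)(\varepsilon,1-\varepsilon)$, and $u$ has density proportional to

$$\sum_{j=0}^{s-1}\binom{s-1}{j}\varepsilon^{s-1-j}u^j(1-u)^{s-1-j}.$$

This is a mixture of the laws $\mathrm{Dir}(j+1,s-j)$, so the conditioned model also belongs to the stated class. Its second topic differs from the original one by $2\varepsilon$ in $\ell_1$. Distinguishing the two models with constant advantage requires $\Omega(\varepsilon^{-s})$ documents. Rescaling $\varepsilon$ by a constant gives the claim. ∎
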